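# THE KUHN–TUCKER THEOREM IN LARGE AND INFINITE CONCAVE PROGRAMS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A constrained maximum is commonly characterized by attaching a multiplier to each restriction. To maximize $f(x)$ subject to $x\ge0$ and $g_k(x)\ge0$, one looks for a saddle-point $(\bar x,\bar y)$ of

$$\varphi(x,y)=f(x)+\sum_k y_kg_k(x).$$

Kuhn and Tucker [8] justified this procedure for differentiable concave functions under a constraint qualification. Slater [15] and Uzawa [17, Theorem 2] showed that no derivatives are needed if some $x^0\ge0$ has $g_k(x^0)>0$ for all $k$. Uzawa [17, Theorem 3] admitted linear equations as well. Slater's condition also gives the standard estimate of the multipliers (see, e.g., [10]):

$$\sum_k\bar y_kg_k(x^0)\le f(\bar x)-f(x^0).\tag{1}$$

When $f$ adds up the contributions of $n$ variables, the right side is of order $n$. Thus (1) allows a single multiplier to be of order $n$, and it says nothing about an infinite program with an undiscounted objective.

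For infinitely many restrictions, the direct extension of the theorem [7] requires a positive cone with interior, as in $\ell^\infty$, and the multipliers may then fail to be sequences [9]. Sequences are obtained by adding asymptotic or transversality hypotheses [2], [13], or an extra term in the Lagrangian [6]. Prices for undiscounted programs over time go back to Gale [4]. Evstigneev and Taksar [3] studied equilibrium prices on infinite graphs of restricted branching. In $\ell^q$, $q<\infty$, the positive cone has no interior. General duality theory [12] then gives a multiplier if the optimal value is stable under perturbations in $\ell^q$, but it does not say when Slater's condition provides this stability.

Two other lines of work are close to ours. Shin, Anitescu and Zavala [14] prove exponential decay of sensitivity in programs on graphs, assuming smoothness, linear independence of the active gradients and a strong second-order condition. For localized matrices on spaces of polynomial growth, a lower bound in one $\ell^p$ implies a lower bound in the others [1], [16], and this can fail on trees [16].

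In this paper we determine how far Slater's condition goes, without derivatives or curvature. Suppose that each restriction involves boundedly many variables and each variable enters boundedly many restrictions. Let $b\ge1$ be the exponential growth rate of this pattern. Suppose that Slater's condition holds uniformly, with a constant $\rho<1$ defined in (4), and that the objective satisfies the local lower bound (5) in $\ell^q$. We prove that a solution has a multiplier in the dual space $\ell^p$ whenever

$$b\rho^q<1 .$$

For every pattern and every $\rho$ with $b\rho^q\ge1$, we construct a program for which it has none. We also obtain a bound on each separate multiplier, which is attained for every pattern (Theorems 2 and 3). Linear equations are treated under a two-sided Slater condition, with a semicontinuity assumption if there are infinitely many of them (Theorem 4). Finally, we drop sparsity. Among matrices of Lipschitz constants with bounded row and column sums, we characterize those which, however they are scaled, guarantee a multiplier for some finite $q$ (Theorem 5).

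Uzawa's two theorems are the finite cases of Theorems 2 and 4. In the finite case, what is new is the size of the multipliers.

The separation argument below is Uzawa's. Restoring feasibility by mixing with a Slater point is a familiar device [11], and slowly varying weights are used in [16]. Here each variable receives its own mixing weight, and the weights solve a Bellman equation which also yields the extremal examples. The last step of Lemma 3 adapts an argument from percolation theory [5].

## 2. The Two Problems in Sequence Spaces

Let the variables be indexed by $V$ and the restrictions by $K$, both nonempty and finite or countable. The program is called *finite* if both sets are finite. Let $1\le q<\infty$ and $1/p+1/q=1$. Inequalities between vectors are componentwise, $z^-=\max(-z,0)$, and $\mathbf 1$ is the vector of ones. Fix a reference vector $\xi\ge0$ in $\mathbb R^V$ and put

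$$X_q=\{x\ge0:\ x-\xi\in\ell^q(V)\},\qquad X_\infty=\{x\ge0:\ x-\xi\in\ell^\infty(V)\}.$$

Throughout, $f$ is a real concave function on $X_q$, each $g_k$ is a real concave function on $X_\infty$, and

$$g(x)^-\in\ell^q(K)\qquad\text{for all }x\in X_q .\tag{2}$$

In a finite program both domains are the non-negative orthant, and (2) is automatic. The case $q=1$ covers undiscounted objectives $\sum_j[f_j(x)-f_j(\xi)]$ whose terms are concave and uniformly Lipschitz, each variable entering boundedly many terms.

MAXIMUM PROBLEM. *Maximize $f(x)$ over $x\in X_q$ subject to $g(x)\ge0$.*

A vector satisfying these restrictions is *feasible*, and a maximizer is *optimum*. For $x\in X_q$ and $y\in\ell^p_+(K)$, the form $\varphi(x,y)=f(x)+y\cdot g(x)$ is well defined in $(-\infty,+\infty]$ by (2).

SADDLE-POINT PROBLEM. *Find $\bar x\in X_q$ and $\bar y\in\ell^p_+$ such that $\varphi(x,\bar y)\le\varphi(\bar x,\bar y)\le\varphi(\bar x,y)$ for all $x\in X_q$ and $y\in\ell^p_+$.*

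We then call $\bar y$ a *multiplier* for $\bar x$.

## 3. Saddle-Points Give Optimum Vectors

One half of the equivalence needs no qualification, and its proof is the classical one.

THEOREM 1. *A vector $\bar y\in\ell^p_+$ is a multiplier for $\bar x\in X_q$ if and only if $\bar x$ is feasible and*

$$f(x)+\bar y\cdot g(x)\le f(\bar x)\qquad\text{for all }x\in X_q.\tag{3}$$

*In that case $\bar x$ is optimum.*

PROOF. At a saddle-point, $y=0$ gives $\bar y\cdot g(\bar x)\le0$, and large multiples of the unit vectors $e_k$ give $g(\bar x)\ge0$. Hence $\bar y\cdot g(\bar x)=0$, and (3) follows. Conversely, feasibility and (3) at $x=\bar x$ give $\bar y\cdot g(\bar x)=0$, and so both saddle-point inequalities. For feasible $x$, (3) gives $f(x)\le f(\bar x)$, q.e.d.

## 4. The Kuhn–Tucker Theorem for Sparse Programs

Let $\bar x$ be feasible and $x^0\in X_\infty$. For $\theta\in[0,1]^V$ define $x(\theta)\in X_\infty$ by

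$$x(\theta)_i=\bar x_i+\theta_i(x^0_i-\bar x_i).$$

It belongs to $X_q$ when $\theta\in\ell^q$. We use Slater's condition in the following form, with $0<\rho<1$:

$$g_k(x^0)\ge1,\qquad g_k(x(\theta))\ge-\frac{\rho}{1-\rho}\qquad(k\in K,\ \theta\in[0,1]^V).\tag{4}$$

Of the objective we require, for some constant $L$,

$$f(x(\theta))\ge f(\bar x)-L\qquad(\theta\ge0,\ \|\theta\|_q\le1).\tag{5}$$

By concavity, $L$ may then be replaced in (5) by $L\|\theta\|_q$.

In a finite program these conditions add nothing to Slater's. We may divide $g_k$ by $g_k(x^0)$, and a concave function on a box is bounded below by its least value at a vertex.

In an infinite program they do not suffice, even if all functions are linear. Let $V=K$ be a rooted tree in which each vertex has $\lambda\ge2$ children. Take $q=1$, $\xi=\bar x=\mathbf 1$, $x^0=2\cdot\mathbf 1$, write $h=x-\mathbf 1$, and put

$$f(x)=-\sum_vh_v,\qquad g_v(x)=\frac{h_v-\rho h_{v'}}{1-\rho},\tag{6}$$

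where $v'$ is the parent of $v$, and $h_{v'}=0$ at the root. Conditions (4) and (5) hold. Feasibility forces $h\ge0$, so $\bar x$ is optimum. Testing (3) at $h=\pm e_v$ gives

$$\bar y_v=(1-\rho)+\rho\sum_{w\text{ child of }v}\bar y_w.\tag{7}$$

Iteration gives $\bar y_{\rm root}\ge(1-\rho)\sum_r(\lambda\rho)^r$. Hence there is no multiplier if $\lambda\rho\ge1$. We shall see that growth of this kind is the only obstacle.

A *pattern* is a family of nonempty sets $N_k\subset V$, $k\in K$, such that, for some integer $\Delta$, each $N_k$ has at most $\Delta$ elements and each $i\in V$ lies in at least one and at most $\Delta$ of the sets. A program *has this pattern* if each $g_k$ depends only on the $x_i$ with $i\in N_k$. Every finite program has a pattern.

A *walk from $i$* is a sequence $k_0,k_1,\dots$ in $K$ with $i\in N_{k_0}$ and $N_{k_r}\cap N_{k_{r+1}}\ne\emptyset$. Repetitions are allowed. Let $d(i,k)$ be the least $r$ such that $k=k_r$ in some walk from $i$. If there is none, put $d(i,k)=\infty$, with $\rho^\infty=0$. Define

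$$\beta(r)=\sup_k\#\{i:d(i,k)\le r\},\qquad b=\limsup_{r\to\infty}\beta(r)^{1/r},\qquad C_q=(1-\rho)\sum_{r\ge0}\rho^r\beta(r)^{1/q}.$$

We have $\beta(r)\le\Delta^{2r+1}$, so $1\le b\le\Delta^2$. In a finite program $b=1$.

For bounded $u\ge0$ on $K$, define $Bu$ on $V$ by

$$(Bu)_i=(1-\rho)\sup\sum_{r\ge0}\rho^ru_{k_r},$$

the supremum being over all walks from $i$. The map $B$ is monotone, positively homogeneous and subadditive, with $B\mathbf 1=\mathbf 1$ and $(Be_k)_i=\rho^{d(i,k)}$. Separating the first term of the sum gives Bellman's equation

$$(Bu)_i=\max_{k:\,i\in N_k}\Big[(1-\rho)u_k+\rho\max_{j\in N_k}(Bu)_j\Big].\tag{8}$$

THEOREM 2. *Suppose that the program has a pattern with $b\rho^q<1$, and that (4) and (5) hold at the feasible vector $\bar x$. Then $\bar x$ is optimum if and only if it has a multiplier $\bar y\in\ell^p_+$. Every multiplier satisfies $\|\bar y\|_p\le LC_q<\infty$ and*

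$$\bar y\cdot u\le f(\bar x)-f(x(Bu))\qquad(u\in\ell^q,\ 0\le u\le\mathbf 1).\tag{9}$$

*In particular, suppose that $c\ge0$ and $f(\bar x)-f(x(\theta))\le c\cdot\theta$ for all $\theta\in\ell^q\cap[0,1]^V$. Then*

$$\bar y\cdot u\le c\cdot Bu\quad(u\in\ell^q_+),\qquad\qquad \bar y_k\le\sum_ic_i\,\rho^{d(i,k)}\quad(k\in K).\tag{10}$$

For a finite program normalized by $g(x^0)=\mathbf 1$, the existence statement is [17, Theorem 2], and (1) is the single case $u=\mathbf 1$ of (9). The proof rests on three lemmas, the first of which uses no pattern.

LEMMA 1. *Let $\bar x$ be optimum and let (5) hold. Suppose that there is a constant $C$ such that, for each $u\in\ell^q_+$, some $\theta\in\ell^q_+$ satisfies $\|\theta\|_q\le C\|u\|_q$ and $g(x(t\theta))\ge tu$ for all small $t>0$. Then $\bar x$ has a multiplier, and every multiplier satisfies $\|\bar y\|_p\le LC$.*

PROOF. Consider the convex set

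$$A=\{(z_0,z)\in\mathbb R\times\ell^q:\ z_0\le f(x)-f(\bar x),\ z\le g(x)\ \text{for some }x\in X_q\}.$$

Take $(z_0,z)\in A$ with its vector $x$, and choose $\theta$ for $u=z^-$. For small $t>0$ put

$$x'=\frac{x(t\theta)+tx}{1+t}.$$

By concavity, $(1+t)g(x')\ge tz^-+tz\ge0$, so $x'$ is feasible. Therefore

$$0\ge(1+t)\,[f(x')-f(\bar x)]\ge-tL\|\theta\|_q+tz_0 .$$

Thus $z_0\le LC\|z\|_q$, and $A$ does not meet the open convex cone $D=\{(z_0,z):z_0>LC\|z\|_q\}$.

The origin lies in $A$ and in the closure of $D$. By the separation theorem, some $(v_0,v)\in\mathbb R\times\ell^p$ is non-positive on $A$ and positive on $D$. Since $(1,0)\in D$, we have $v_0>0$. Put $\bar y=v/v_0$. Since $(0,-e_k)\in A$, we have $\bar y\ge0$.

For $x\in X_q$ and a finite set $F\subset K$, let $z$ equal $g(x)$ on $F$ and $-g(x)^-$ elsewhere. By (2), $(f(x)-f(\bar x),z)\in A$, so $f(x)+\bar y\cdot z\le f(\bar x)$. Letting $F$ increase to $K$ gives (3).

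Finally, for any multiplier and any $u\in\ell^q_+$, (3) at $x(t\theta)$ gives $t\,\bar y\cdot u\le tLC\|u\|_q$, q.e.d.

LEMMA 2. *If the program has a pattern, $\bar x$ is feasible and (4) holds, then $g(x(Bu))\ge u$ whenever $0\le u\le\mathbf 1$.*

PROOF. Let $\theta=Bu\in[0,1]^V$, and let $m$ and $M$ be its least and greatest values on $N_k$. On $N_k$ we can write $\theta=m\mathbf 1+(M-m)\theta'$ with $\theta'\in[0,1]^V$. In the variables that enter $g_k$, the vector $x(\theta)$ is thus the average of $\bar x$, $x^0$ and $x(\theta')$ with weights $1-M$, $m$ and $M-m$. Hence

$$g_k(x(\theta))\ge m-(M-m)\frac\rho{1-\rho}=\frac{m-\rho M}{1-\rho}.$$

By (8), $m\ge(1-\rho)u_k+\rho M$, q.e.d.

LEMMA 3. *For any pattern, the following are equivalent:*

(a) $b\rho^q<1$;

(b) *$B$ maps $\ell^q_+$ into $\ell^q$;*

(c) $W=\sup_k\sum_i\rho^{q\,d(i,k)}<\infty$.

*When they hold, $C_q<\infty$ and $\|Bu\|_q\le C_q\|u\|_q$.*

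PROOF. Every walk from $i$ has $d(i,k_r)\le r$. Therefore

$$(Bu)_i\le(1-\rho)\sum_{r\ge0}\rho^r\max\{u_k:d(i,k)\le r\}.\tag{11}$$

The sum over $i$ of the $q$-th power of this maximum is at most $\beta(r)\|u\|_q^q$. Hence $\|Bu\|_q\le C_q\|u\|_q$. Under (a), $C_q$ is finite by the root test, and (b) follows.

If (c) fails, choose $k_\nu$ with $\|Be_{k_\nu}\|_q\ge\nu2^\nu$, and put $u=\sum_{\nu\ge1}2^{-\nu}e_{k_\nu}\in\ell^q_+$. By monotonicity $\|Bu\|_q\ge\nu$ for every $\nu$, so (b) fails.

Now assume (c). Put $\eta=\rho^q$ and

$$\sigma_k(\nu)=\#\{i:d(i,k)=\nu\},\qquad\tau(\nu)=\sup_k\eta^\nu\sigma_k(\nu)\le W .$$

Let $d(i,k)=\nu>r\ge0$, and take a walk from $i$ with $k_\nu=k$. Put $l=k_{\nu-r-1}$ and choose $j\in N_l\cap N_{k_{\nu-r}}$. Then $d(i,l)\le\nu-r-1$ and $d(j,k)\le r$. Both are equalities, since $\nu\le d(i,l)+1+d(j,k)$. Counting the choices of $j$, then $l$, then $i$, we obtain

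$$\eta^\nu\sigma_k(\nu)\le\eta^r\sigma_k(r)\cdot\Delta\cdot\tau(\nu-r-1).$$

Fix an integer $R\ge2W\Delta$. For each $k$, (c) provides an $r<R$ with $\eta^r\sigma_k(r)\le W/R$. Consequently

$$\tau(\nu)\le\tfrac12\max_{\nu-R\le\nu'<\nu}\tau(\nu')\qquad(\nu\ge R),$$

and induction gives $\tau(\nu)\le W2^{-\lfloor\nu/R\rfloor}$. It follows that $\beta(r)\le2W\sum_{\nu\le r}(2^{1/R}\eta)^{-\nu}$. Hence $b\le\max\{1,(2^{1/R}\eta)^{-1}\}<1/\eta$, which is (a), q.e.d.

PROOF OF THEOREM 2. By Lemmas 2 and 3, the hypothesis of Lemma 1 holds with $\theta=Bu$ and $C=C_q$. With Theorem 1, this gives the equivalence and the bound on $\|\bar y\|_p$. Inequality (9) is (3) at $x(Bu)$ combined with Lemma 2. Homogeneity and the choice $u=e_k$ give (10), q.e.d.

For finite programs we obtain the following improvement of (1).

COROLLARY. *Let a finite program with $n$ variables satisfy (4) at an optimum $\bar x$, and let $f(\bar x)-f(x(\theta))\le\sum_i\theta_i$ on $[0,1]^V$. Suppose that its pattern has $\beta(r)\le\Lambda\lambda^r$ for all $r$, where $\lambda>1$. Let $\bar y$ be any multiplier.*

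(a) *If $\lambda\rho<1$, then $\bar y_k\le\Lambda(1-\rho)/(1-\lambda\rho)$ for every $k$.*

(b) *If $\lambda\rho>1$, then the $j$-th largest component of $\bar y$ is at most*

$$C\,(n/j)^{1-\alpha},\qquad\alpha=\frac{\log(1/\rho)}{\log\lambda},$$

*where $C$ depends only on $\Lambda,\lambda,\rho$. For integers $\lambda\ge2$ and $\Lambda\ge4$, the exponent cannot be lowered, even for linear programs.*

Under the same hypotheses, (1) gives only $n/j$.

PROOF. Let $E\subset K$ have $j$ elements. By (10) and (11), applied to the indicator of $E$,

$$\sum_{k\in E}\bar y_k\le(1-\rho)\sum_{r\ge0}\rho^r\min\{n,\,j\Lambda\lambda^r\}.$$

Taking $j=1$ gives (a). For (b), define the real number $r_0$ by $j\Lambda\lambda^{r_0}=n$. The terms increase with ratio $\lambda\rho$ up to $r_0$ and decrease with ratio $\rho$ afterwards. The sum is therefore at most a constant times $n\rho^{r_0}=n(j\Lambda/n)^\alpha$. Take for $E$ the indices of the $j$ largest components and divide by $j$.

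For the last assertion, cut the tree in (6) at depth $H$. Then $n\le2\lambda^H$ and $\beta(r)\le4\lambda^r$. By (7), each of the $j=\lambda^{H-t}$ vertices at depth $H-t$ has

$$\bar y_v\ge(1-\rho)(\lambda\rho)^t\ge(1-\rho)\,(n/2j)^{1-\alpha},$$

q.e.d.

## 5. Exactness of the Condition and of the Bounds

We now show that Theorem 2 cannot be improved for any pattern.

THEOREM 3. *Let a pattern, $\rho\in(0,1)$ and $q\in[1,\infty)$ be given. For any $u\in\ell^q_+(K)$ and $c\in\ell^p_+(V)$, there is a program with this pattern, with linear $f$ and piecewise linear $g_k$, such that (4) and (5) hold at an optimum $\bar x$, $f(\bar x)-f(x(\theta))=c\cdot\theta$, and every multiplier satisfies*

$$\bar y\cdot u\ge c\cdot Bu.\tag{12}$$

*Thus, if $b\rho^q<1$, each inequality in (10) is attained. If $b\rho^q\ge1$, then $u$ and $c$ can be chosen so that $\bar x$ has no multiplier in $\ell^p$.*

PROOF. Put $w=Bu$. For each $i$ choose an index $\kappa(i)$ attaining the outer maximum in (8). For each $k$ choose $j(k)\in N_k$ at which $w$ is greatest on $N_k$. With $P_k=\{i:\kappa(i)=k\}\subset N_k$, we have

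$$w_i=(1-\rho)u_k+\rho w_{j(k)}\qquad(i\in P_k).\tag{13}$$

Take $\xi=\bar x=\mathbf 1$ and $x^0=2\cdot\mathbf 1$, write $h=x-\mathbf 1$, and define

$$f(x)=-c\cdot h,\qquad g_k(x)=\frac{\min_{i\in P_k}h_i-\rho h_{j(k)}}{1-\rho},$$

with $g_k=1$ if $P_k$ is empty. Condition (2) holds because $\sum_k\max_{i\in N_k}|h_i|^q\le\Delta\|h\|_q^q$. Conditions (4) and (5), with $L=\|c\|_p$, are immediate.

A feasible vector has $h_i\ge\rho h_{j(\kappa(i))}$ for every $i$, so $\inf h\ge\rho\inf h$. Since the infimum is finite, $h\ge0$. Hence $\bar x$ is optimum.

For $\varepsilon>0$ put $w^\varepsilon=\max(w-\varepsilon\mathbf 1,0)$. This vector has finite support. Indeed, (11) gives

$$w_i\le\max\{u_k:d(i,k)\le r\}+\rho^{r+1}\|u\|_\infty ,$$

and only finitely many $u_k$ exceed $\varepsilon/2$. By (13),

$$w_i^\varepsilon\le(1-\rho)u_k+\rho w^\varepsilon_{j(k)}\qquad(i\in P_k).$$

For small $t>0$, the vector $x=\mathbf 1-tw^\varepsilon$ therefore lies in $X_q$ and satisfies $g(x)\ge-tu$. Substitution in (3) gives $c\cdot w^\varepsilon\le\bar y\cdot u$. Letting $\varepsilon$ decrease to $0$ proves (12), whether or not its right side is finite.

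If $b\rho^q\ge1$, Lemma 3 provides $u\in\ell^q_+$ with $Bu\notin\ell^q$. By the converse of Hölder's inequality, some $c\in\ell^p_+$ has $c\cdot Bu=\infty$. Then no $\bar y\in\ell^p$ satisfies (12), q.e.d.

For a given pattern and $\rho$, conditions (4) and (5) thus guarantee a multiplier exactly when $q>\log b/\log(1/\rho)$. This range always contains all large $q$. The case $q=1$, which gives bounded multipliers, is covered for every $\rho$ exactly when the pattern has subexponential growth, that is, when $b=1$.

## 6. A Modification for Linear Equations

Condition (4) excludes equations. To admit them, divide $K$ into two parts I and II. For $k\in\mathrm I$ let $g_k$ be affine, and assume $g_{\rm I}(x)\in\ell^q$ for $x\in X_q$. The restrictions are now $g_{\rm I}(x)=0$ and $g_{\rm II}(x)\ge0$, and $y\in\ell^p$ is required to be non-negative only on II. Theorem 1 and its proof carry over.

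A *sign vector* is an $s\in\{-1,1\}^K$ with $s_k=1$ on II. We assume:

(14) *For each sign vector $s$ there is an $x^s\in X_\infty$ such that (4) and (5) hold with $s_kg_k$ and $x^s$ in place of $g_k$ and $x^0$. The constants $\rho$ and $L$ do not depend on $s$, and $R=\sup_s\|x^s-\bar x\|_\infty<\infty$.*

We write $x^s(\theta)$ for the corresponding mixtures of $\bar x$ and $x^s$.

THEOREM 4. *Suppose that the program has a pattern with $b\rho^q<1$, and that (14) holds at the feasible vector $\bar x$. If I is infinite, suppose also that $f$ and the $g_k$ are upper semicontinuous on $X_q$ in the $\ell^q$ metric. Then $\bar x$ is optimum if and only if it has a multiplier in $\ell^p$. Every multiplier satisfies $\|\bar y\|_p\le LC_q$. If $c\ge0$ and $f(\bar x)-f(x^s(\theta))\le c\cdot\theta$ for all $s$ and all $\theta\in\ell^q\cap[0,1]^V$, then $|\bar y|$ satisfies (10).*

PROOF. Let $\bar x$ be optimum. Define $A$ as in Lemma 1, but require $z_{\rm I}=g_{\rm I}(x)$. Take $(z_0,z)\in A$ with its vector $x$. Put $\theta=B|z|$, and choose $t>0$ with $t\|\theta\|_q\le1$ and $t|z|\le\mathbf 1$. By Lemma 2,

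$$s_kg_k(x^s(t\theta))\ge t|z_k|\qquad(k\in K).\tag{15}$$

All the vectors $x^s(t\theta)$ therefore lie in the convex set

$$H=\{w\in X_q:\ |w-\bar x|\le Rt\theta,\ \ g_{\rm II}(w)\ge t|z_{\rm II}|,\ \ f(w)\ge f(\bar x)-tLC_q\|z\|_q\}.$$

We claim that some $w\in H$ has $g_{\rm I}(w)=-tz_{\rm I}$. Let $F\subset\mathrm I$ be finite. By (15), the set of vectors $\big(g_k(x^s(t\theta))+tz_k\big)_{k\in F}$ meets every closed orthant of $\mathbb R^F$. Its convex hull contains $0$. Indeed, choose one point in each orthant. No linear form $v$ is positive at all of them, since it is non-positive on an orthant with signs opposite to those of $v$. As $g_{\rm I}$ is affine, some $w\in H$ satisfies the required equations for $k\in F$.

This proves the claim if I is finite. If I is infinite, $H$ is compact, by semicontinuity and the compactness of order intervals in $\ell^q$. Each equation defines a closed subset of $H$, so the claim follows from the finite intersection property.

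The vector $(w+tx)/(1+t)$ is now feasible, and optimality gives $z_0\le LC_q\|z\|_q$. Separation as in Lemma 1 yields $\bar y\in\ell^p$, non-negative on II. It satisfies (3) by the same limiting argument, with $z=g(x)$ on all of I.

For any multiplier, choose $s$ with $s_k\bar y_k=|\bar y_k|$. Lemma 2 and (3) give

$$|\bar y|\cdot u\le f(\bar x)-f(x^s(Bu))\qquad(u\in\ell^q,\ 0\le u\le\mathbf 1),$$

and the bounds follow by homogeneity, q.e.d.

This contains [17, Theorem 3]. There the program is finite, and averaging feasible vectors gives a feasible $x>0$ with $g_{\rm II}(x)>0$. After redundant equations are deleted, the gradients of the remaining ones are independent. A small displacement of $x$ then gives $g_{\rm I}$ any prescribed signs, and rescaling the restrictions gives (14).

## 7. Restrictions Involving Infinitely Many Variables

We return to inequalities and drop the pattern. Let $\Gamma=(\gamma_{ki})$ be a non-negative matrix whose row and column sums are at most $G>0$. A program is *governed by* $\Gamma$ at the feasible vector $\bar x$ if, for some $x^0\in X_\infty$,

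$$g_k(x^0)\ge1,\qquad|g_k(x(\theta))-g_k(x(\theta'))|\le\sum_i\gamma_{ki}|\theta_i-\theta_i'|\tag{16}$$

for all $k$ and all $\theta,\theta'\in[0,1]^V$. Call $\Gamma$ *tight* if

$$\lim_{\delta\to0}\ \sup_k\sum_{i:\ \gamma_{ki}<\delta}\gamma_{ki}=0 .$$

This property is unaffected by multiplying $\Gamma$ by a positive constant.

THEOREM 5. (a) *If $\Gamma$ is tight, there is a $q_0<\infty$ with the following property. For $q_0\le q<\infty$, every optimum $\bar x$ at which (5) and (16) hold has a multiplier in $\ell^p$. Every multiplier satisfies $\|\bar y\|_p\le LC$, where $C$ depends only on $\Gamma$ and $q$.*

(b) *If $\Gamma$ is not tight, there is a positive multiple of $\Gamma$ such that, for every $q\in[1,\infty)$, some linear program governed by this multiple at an optimum $\bar x$ satisfies (5) and has no multiplier in $\ell^p$.*

PROOF. (a) Choose $\delta>0$ so that in each row the entries below $\delta$ have sum at most $1/8$. Let $T$ be the matrix of these entries, and put $N_k=\{i:\gamma_{ki}\ge\delta\}$. If $N_k$ is empty, (16) gives $g_k(x(\theta))\ge7/8$ for all $\theta\in[0,1]^V$. The nonempty sets form a pattern on their union, with any integer $\Delta\ge G/\delta$. Define $B$ for this pattern with $\rho=2G/(1+2G)$, putting $(Bv)_i=0$ outside the union.

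Let $\theta\in[0,1]^V$ have least and greatest values $m$ and $M$ on a nonempty $N_k$. Concavity gives $g_k(x(m\mathbf 1))\ge m$. Comparing $\theta$ with $m\mathbf 1$ in (16), we get

$$g_k(x(\theta))\ge m-G(M-m)-\frac m8-(T\theta)_k\ \ge\ \frac{m-\rho M}{2(1-\rho)}-(T\theta)_k .\tag{17}$$

By Schur's test, $T$ has norm at most $8^{1/q-1}G^{1/q}$ on $\ell^q$. For large $q$, Lemma 3 gives $\|Bv\|_q\le C'_q\|v\|_q$ with

$$C'_q=\frac{(1-\rho)\Delta^{1/q}}{1-\rho\Delta^{2/q}} .$$

These two bounds tend to $1/8$ and $1$ as $q\to\infty$. Their product is therefore at most $1/4$ for $q\ge q_0$.

Let $u\in\ell^q_+$. Since $|Bv-Bv'|\le B|v-v'|$, the map $v\mapsto2u+2TBv$ is a contraction of $\ell^q_+$ with constant $1/2$. Its fixed point $v$ has $\|v\|_q\le4\|u\|_q$. Put $\theta=Bv$. By (8) and (17), for small $t>0$ and all nonempty $N_k$,

$$g_k(x(t\theta))\ge t\big[\tfrac12v_k-(TBv)_k\big]=tu_k .$$

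For the remaining $k$, the inequality $g_k(x(t\theta))\ge tu_k$ holds as soon as $t\|u\|_\infty\le7/8$. Lemma 1 now applies with $C=4C'_q$.

(b) There is an $\eta>0$ such that, for every $\delta>0$, the entries below $\delta$ in some row have sum greater than $2\eta$. We choose distinct rows $k_\nu$ and disjoint finite sets $D_\nu\subset V$, for $\nu=1,2,\dots$, with

$$\gamma_{k_\nu i}<2^{-\nu}\quad(i\in D_\nu),\qquad S_\nu=\sum_{i\in D_\nu}\gamma_{k_\nu i}\ge\eta .$$

At step $\nu$, take $\delta<2^{-\nu}$ so small that no earlier row has the stated property and that $\delta\,\#(D_1\cup\dots\cup D_{\nu-1})<\eta$. A row with the property is then new, and its entries below $\delta$ outside the earlier sets have sum greater than $\eta$. This permits the choice of $D_\nu$.

Take $\xi=\bar x=\mathbf 1$, $x^0=2\cdot\mathbf 1$ and $h=x-\mathbf 1$. Define

$$g_{k_\nu}(x)=\frac1{S_\nu}\sum_{i\in D_\nu}\gamma_{k_\nu i}h_i,\qquad f(x)=-\sum_\nu\nu\,g_{k_\nu}(x),$$

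and put $g_k=1$ for all other $k$. This program is governed by $\Gamma/\eta$. It satisfies (2), since $|g_{k_\nu}(x)|^q\le\sum_{i\in D_\nu}|h_i|^q$.

The coefficients of $f$ on $D_\nu$ have absolute sum $\nu$ and are at most $\nu2^{-\nu}/\eta$ in absolute value. They therefore belong to $\ell^p$ for every $p>1$, so $f$ is defined on $X_q$ and (5) holds. Since $f\le0$ at feasible vectors, $\bar x$ is optimum.

Now test (3) at the vector with $h=-1$ on $D_\nu$ and $h=0$ elsewhere. This gives $\bar y_{k_\nu}\ge\nu$ for every $\nu$. No such sequence belongs to $\ell^p$, q.e.d.

## REFERENCES

[1] A. Aldroubi, A. Baskakov and I. Krishtal, "Slanted Matrices, Banach Frames, and Sampling," *Journal of Functional Analysis*, 255 (2008), 1667–91.

[2] W. D. Dechert, "Lagrange Multipliers in Infinite Horizon Discrete Time Optimal Control Models," *Journal of Mathematical Economics*, 9 (1982), 285–302.

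[3] I. V. Evstigneev and M. I. Taksar, "Stochastic Equilibria on Graphs," I and II, *Journal of Mathematical Economics*, 23 (1994) and 24 (1995).

[4] D. Gale, "On Optimal Development in a Multi-Sector Economy," *Review of Economic Studies*, 34 (1967), 1–18.

[5] J. M. Hammersley, "Percolation Processes: Lower Bounds for the Critical Probability," *Annals of Mathematical Statistics*, 28 (1957), 790–95.

[6] A. Hantoute, A. Y. Kruger and M. A. López, "Strong Duality in Infinite Convex Optimization," arXiv:2507.04217, 2025.

[7] L. Hurwicz and H. Uzawa, "A Note on the Lagrangian Saddle-Points," in K. J. Arrow, L. Hurwicz and H. Uzawa, *Studies in Linear and Non-Linear Programming*. Stanford University Press, 1958, Chapter 5.

[8] H. W. Kuhn and A. W. Tucker, "Nonlinear Programming," in *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*. University of California Press, 1951, pp. 481–92.

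[9] K. Martin, C. T. Ryan and M. Stern, "The Slater Conundrum: Duality and Pricing in Infinite-Dimensional Optimization," *SIAM Journal on Optimization*, 26 (2016), 111–38.

[10] A. Nedić and A. Ozdaglar, "Approximate Primal Solutions and Rate Analysis for Dual Subgradient Methods," *SIAM Journal on Optimization*, 19 (2009), 1757–80.

[11] S. M. Robinson, "An Application of Error Bounds for Convex Programming in a Linear Space," *SIAM Journal on Control*, 13 (1975), 271–73.

[12] R. T. Rockafellar, *Conjugate Duality and Optimization*. Philadelphia: SIAM, 1974.

[13] H. E. Romeijn and R. L. Smith, "Shadow Prices in Infinite-Dimensional Linear Programming," *Mathematics of Operations Research*, 23 (1998), 239–56.

[14] S. Shin, M. Anitescu and V. M. Zavala, "Exponential Decay of Sensitivity in Graph-Structured Nonlinear Programs," *SIAM Journal on Optimization*, 32 (2022); arXiv:2101.03067.

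[15] M. Slater, "Lagrange Multipliers Revisited," Cowles Commission Discussion Paper, Math. 403, 1950.

[16] R. Tessera, "Left Inverses of Matrices with Polynomial Decay," *Journal of Functional Analysis*, 259 (2010); arXiv:0801.1532.

[17] H. Uzawa, "The Kuhn-Tucker Theorem in Concave Programming," in K. J. Arrow, L. Hurwicz and H. Uzawa, *Studies in Linear and Non-Linear Programming*. Stanford University Press, 1958, Chapter 3.
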